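# The Optimal Universal Secrecy Exponent of Source Encryption with a Nearly Uniform Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oohama and Santoso constructed a source encryption scheme of rate $R$ that needs no knowledge of the source or key distribution. Its secrecy exponent under the mutual information criterion is guaranteed by a bound that never exceeds $\log q-R$, where $q$ is the alphabet size. We determine how far this can be raised when the key is memoryless and is known only to have bias at most $\beta$. We allow every deterministic scheme in their framework that retains their error exponent $E(R|p_X)$. If $H(X)<R<\log q$ and $E(R|p_X)\le H(X)$, the optimal secrecy exponent is $2\kappa\log(1/\beta)+R-2B+o(1)$ as $\beta\to0$, where $\kappa$ and $B$ are explicit functions of $q$ and $R$. The leading term is the same whenever $E(R|p_X)$ is finite. Our schemes have rate $R$ and depend on neither distribution, while the converse permits ciphertexts of any length. We also prove that affine key encoders cannot attain the leading term at any such rate.

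## I. Introduction

In the cipher system of Shannon [1], a uniform key hides a compressed message perfectly. A physical key source is only close to uniform, and its exact distribution is seldom known. One then wants a single cipher that leaks little for all plausible key distributions.

Oohama and Santoso [2] treated this problem for memoryless sources and keys. They add an affine function of the key to a fixed-length source codeword. The scheme depends only on the rate $R$, and it attains an error exponent $E(R|p_X)$ and a secrecy exponent $F(R|p_K)$. A variable-length version appears in [3]. The converse in [2] concerns rates and leaves the best secrecy exponent open.

Two lines of earlier work bear on that question. Universal hashing gives exponents expressed by Rényi entropies [4]. Like $F(R|p_K)$, they stay bounded as the key becomes uniform. For extraction from a known distribution, [5], [6] give a converse that is tight at high rates, but it is infinite at rates below the min-entropy. On the other hand, Dichtl [7], Lacharme [8], and Suzuki and Iwata [9] studied maps of biased bits whose output bias vanishes to high order, and found short nonlinear maps that outperform linear ones. By [8], binary linear codes of relative distance $\delta$ yield a secrecy exponent of at least $2\delta\log(1/\beta)-O(1)$ at bias $\beta$.

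In this paper we find the optimal exponent up to an error that vanishes with $\beta$, for every alphabet size and for sources with $H(X)<R$ and $E(R|p_X)\le H(X)$. For the other sources with $H(X)<R$ and finite $E(R|p_X)$, we find it up to a bounded error. The optimization covers all deterministic ciphers in the framework of [2], including those that do not first extract a pad from the key.

The coefficient of $\log(1/\beta)$ is given by the asymptotic code–anticode bound [10], [11], which error-correcting codes cannot attain. The constant term requires two further arguments. In the direct part, we confine the dominant leakage to a few pad values, namely those assigned to nearly constant keys. In the converse, we use the fact that ciphertext probabilities are polynomials with integer coefficients in the key distribution.

Our converse uses the squared-polynomial argument behind Rao's bound [12] and the bounds for $k$-wise independent bits in [13], [14], adapted to the anticodes of [11]. The successive rounding in the direct part follows the idea of Babai's nearest plane method [15].

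## II. Source Encryption Framework

### A. Preliminaries

*Source and Key:* Let $\mathcal X=\{1,\dots,q\}$ with $q\ge2$. The source sequence $\mathbf X$ and the key $\mathbf K$ are independent, with distributions $p_X^n$ and $p_K^n$ on $\mathcal X^n$. We write $U$ for the uniform distribution on $\mathcal X$, $1_a$ for the unit vector at $a$, and $h$ for the binary entropy. The base of $\log$ is 2.

*Types:* We record a type by its vector $\alpha$ of letter counts, and let $N_\alpha$ be the number of sequences of that type. Put $T=(n+1)^q$. There are at most $T$ types, and $2^{nH(\alpha/n)}/T\le N_\alpha\le2^{nH(\alpha/n)}$.

*Forms:* A form is a homogeneous polynomial in $t=(t_1,\dots,t_q)$, real unless stated otherwise. The coefficient of $t^\alpha$ in $f$ is $f[\alpha]$. The *enumerator* of $\mathcal A\subseteq\mathcal X^n$ is
$$A(t)=\sum_{\mathbf k\in\mathcal A}t_{k_1}\cdots t_{k_n},$$
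so that $p_K^n(\mathcal A)=A(p_K)$. The enumerator of $\mathcal X^n$ is $\Sigma^n$, where $\Sigma=t_1+\dots+t_q$.

We use the submultiplicative norm
$$\|f\|=\max\Big\{|f(t)|:t\in\mathbb C^q,\ \sum_a|t_a|\le1\Big\}.$$
For a linear form it is the largest modulus of a coefficient. For a form of degree $n$, Cauchy's estimate on the torus $|t_a|=\alpha_a/n$ gives
$$|f[\alpha]|\le TN_\alpha\|f\|.\tag{1}$$

For forms of equal degree, $f\equiv_d g$ means that their partial derivatives of orders $0,\dots,d$ agree at $(1,\dots,1)$, or equivalently at $U$. Multiplication by a form preserves this relation.

### B. Basic System Description

A system consists of deterministic maps
$$\Phi^{(n)}:\mathcal X^n\times\mathcal X^n\to\mathcal C^{(n)},\qquad \Psi^{(n)}:\mathcal X^n\times\mathcal C^{(n)}\to\mathcal X^n.$$
The adversary sees $C^{(n)}=\Phi^{(n)}(\mathbf K,\mathbf X)$, and the receiver outputs $\Psi^{(n)}(\mathbf K,C^{(n)})$. As in [2], all systems obey the following.

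**Condition:** The output $\Psi^{(n)}(\mathbf k,\Phi^{(n)}(\mathbf k,\mathbf x))$ does not depend on $\mathbf k$.

Let $\mathcal D^{(n)}$ be the set of $\mathbf x$ for which this output is $\mathbf x$. Let $\mathcal A_{c,\mathbf x}=\{\mathbf k:\Phi^{(n)}(\mathbf k,\mathbf x)=c\}$. The next property, which underlies [2, Lemma 1], is immediate.

**Property 1.** For each $\mathbf k$, the map $\Phi^{(n)}(\mathbf k,\cdot)$ is injective on $\mathcal D^{(n)}$. Hence for each $c$, the sets $\mathcal A_{c,\mathbf x}$, $\mathbf x\in\mathcal D^{(n)}$, are pairwise disjoint.

## III. Problem Set Up and Main Results

### A. Problem Set Up

The exponents of [2] are
$$E(R|p_X)=\min_{P:H(P)\ge R}D(P\|p_X),\qquad F(R|p_K)=\min_P\big\{[H(P)-R]^++D(P\|p_K)\big\}.$$

*Reliability Criterion:* Put $p_{\rm e}=\Pr\{\mathbf X\notin\mathcal D^{(n)}\}$. A sequence of systems is *$(R,p_X)$-reliable* if
$$\liminf_{n\to\infty}-\tfrac1n\log p_{\rm e}\ge E(R|p_X).$$

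*Security Criterion:* Put $\Delta_{\rm MI}^{(n)}=I(C^{(n)};\mathbf X)$. The secrecy exponent of the sequence is
$$\mathsf S(p_X,p_K)=\liminf_{n\to\infty}-\tfrac1n\log\Delta^{(n)}_{\rm MI}.$$

By [2, Theorem 1], one sequence of rate $R$ is $(R,p_X)$-reliable and has $\mathsf S(p_X,p_K)\ge F(R|p_K)$ for all $(p_X,p_K)$. We keep the reliability requirement and optimize the secrecy exponent.

**Definition 1.** For $0<\beta<1$, the set of key distributions of bias at most $\beta$ is
$$\mathcal U_\beta=\{(1-\beta)U+\beta P:\ P\text{ a distribution on }\mathcal X\}.$$
For $q=2$ this is the set given by $|p_K(1)-p_K(2)|\le\beta$.

**Definition 2.** We set
$$F^*(R,\beta|p_X)=\sup\ \inf_{p_K\in\mathcal U_\beta}\mathsf S(p_X,p_K),$$
where the supremum is over all $(R,p_X)$-reliable sequences.

### B. Main Results

For $0\le x\le1$, define
$$\Gamma(x)=\begin{cases}\log q-h(x/2)-\frac x2\log(q-1),&x\le2/q,\\ (1-x)\log(q-1),&x>2/q.\end{cases}$$
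This is the hybrid Hamming–Singleton bound of [10]. It is continuous and decreases strictly from $\log q$ to $0$. Throughout, $0<R<\log q$, and $\kappa\in(0,1)$ is the solution of $\Gamma(\kappa)=R$. We further set
$$B=\begin{cases}\log q-R-\kappa,&\kappa\le2/q,\\ h(\kappa)-(1-\kappa)\log\frac{q-1}{q-2},&\kappa>2/q,\end{cases}$$
$$G(R,\beta)=2\kappa\log\frac1\beta+R-2B.$$

**Theorem 1 (Direct Coding Theorem).** For every $\gamma>0$ there are $\beta_0,\xi>0$ and a sequence of systems, all depending only on $(q,R,\gamma)$, such that $\frac1n\log|\mathcal C^{(n)}|\to R$ and the following hold for every $p_X$.

a) The sequence is $(R,p_X)$-reliable.

b) $\mathsf S(p_X,p_K)\ge\min\{F(R|p_K),\xi\}$ for every $p_K$.

c) $\mathsf S(p_X,p_K)\ge G(R,\beta)-\gamma$ for every $\beta\le\beta_0$ and $p_K\in\mathcal U_\beta$.

By part b), the leakage vanishes exponentially whenever $H(K)>R$, so the scheme is universal in the sense of [2]. We do not claim that it retains the full exponent $F(R|p_K)$ for strongly biased keys.

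**Theorem 2 (Converse Coding Theorem).** For every $\gamma>0$ there is $\beta_0=\beta_0(q,R,\gamma)>0$ with the following property. If $H(X)<R$, $E(R|p_X)<\infty$ and $\beta\le\beta_0$, then
$$F^*(R,\beta|p_X)\le G(R,\beta)+[E(R|p_X)-H(X)]^++\gamma.$$

Theorems 1 and 2 are proved in Section IV. Together they give our main result.

**Theorem 3.** Suppose that $H(X)<R<\log q$. If $E(R|p_X)\le H(X)$, then
$$F^*(R,\beta|p_X)=G(R,\beta)+o(1)\qquad(\beta\to0).$$
If $E(R|p_X)$ is only assumed finite, the same holds with $O(1)$ in place of $o(1)$.

The condition $E(R|p_X)\le H(X)$ holds at all rates if $D(U\|p_X)\le H(X)$. This includes binary sources with $0.14\le p_X(1)\le0.86$. Moreover, for each $R$ it holds for some source with $H(X)<R$: slightly perturb a full-support distribution of entropy $R$. Hence guarantees that are uniform in the source, as in [2], need no extra condition.

**Corollary 1.** For every $R\in(0,\log q)$, the supremum of $\inf_{p_X}\inf_{p_K\in\mathcal U_\beta}\mathsf S(p_X,p_K)$ over sequences that are $(R,p_X)$-reliable for all $p_X$ equals $G(R,\beta)+o(1)$ as $\beta\to0$.

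We next consider the type of construction used in [2]. Define
$$\kappa_{\rm aff}=\begin{cases}\kappa-\dfrac{q\kappa^2}{4(q-1)},&\kappa\le2/q,\\[2mm] \kappa-\dfrac{q\kappa-1}{q(q-1)},&\kappa>2/q.\end{cases}$$
Note that $\kappa_{\rm aff}<\kappa$.

**Theorem 4 (Affine Encoders).** Let $\mathcal X$ be a field, $H(X)<R$, and $E(R|p_X)<\infty$. Consider an $(R,p_X)$-reliable sequence with $\Phi^{(n)}(\mathbf k,\mathbf x)=\phi^{(n)}(\mathbf x)+\mathbf k\mathsf A+\mathbf b\in\mathcal X^m$, where $m,\phi^{(n)},\mathsf A,\mathbf b$ are arbitrary. Then for every $\beta\in(0,1)$,
$$\inf_{p_K\in\mathcal U_\beta}\mathsf S(p_X,p_K)\le2\kappa_{\rm aff}\log\frac1\beta+E(R|p_X)+\log q.$$

The proof is in Appendix C.

For $q=2$ we have $\kappa=2h^{-1}(1-R)$ and
$$G(R,\beta)=2\kappa\log\frac2\beta+3R-2.$$
At $R=1/2$ this is about $0.440\log(1/\beta)-0.060$. At that rate $F(R|p_K)\le1/2$ for every key, and for affine encoders the coefficient of $\log(1/\beta)$ is at most $0.392$.

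## IV. Proofs of Theorems 1 and 2

In all proofs $n$ is sufficiently large. Terms $o(n)$ may depend on the fixed parameters, including $\beta$.

### A. Proof of Theorem 1

*Parameters:* We may assume $\gamma<R/2$. Let $M$ be the least power of $q$ exceeding $T2^{nR}$, and put
$$d=\lfloor\kappa n-\sqrt n\rfloor,\qquad J=\lceil2^{\gamma n}\rceil.$$

*Key Encoder:* We replace the affine encoder of [2] by a partition of the key space.

**Proposition 1.** There are $\xi\in(0,\gamma)$ and, for large $n$, a partition of $\mathcal X^n$ into $M$ classes whose enumerators $A_1,\dots,A_M$ satisfy the following, with $d'=d+\lfloor\xi n\rfloor$:
$$A_j\equiv_d\Sigma^n/M,\qquad |A_j[\alpha]-N_\alpha/M|\le2+N_\alpha/M\qquad(j\le J),\tag{2}$$
$$A_j\equiv_{d'}\Sigma^n/M,\qquad |A_j[\alpha]-N_\alpha/M|\le2+2^{-\xi n}N_\alpha/M\qquad(j>J).\tag{3}$$

Let $\varphi^{(n)}(\mathbf k)\in\mathbb Z_M$ be the index of the class containing $\mathbf k$.

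*Encryption Scheme:* Fewer than $M$ sequences have a type of entropy below $R$. Choose $\phi^{(n)}:\mathcal X^n\to\mathbb Z_M$ injective on these sequences, and let $\psi^{(n)}$ invert it there. Set
$$\Phi^{(n)}(\mathbf k,\mathbf x)=\phi^{(n)}(\mathbf x)+\varphi^{(n)}(\mathbf k),\qquad \Psi^{(n)}(\mathbf k,c)=\psi^{(n)}(c-\varphi^{(n)}(\mathbf k)).$$

*Reliability Analysis:* The Condition holds and the rate tends to $R$. Summing over the types of entropy at least $R$ gives $p_{\rm e}\le T2^{-nE(R|p_X)}$.

*Security Analysis:* As in [2, Lemma 4], independence of $\mathbf X$ and $\mathbf K$ gives
$$\Delta^{(n)}_{\rm MI}\le\log M-H(\varphi^{(n)}(\mathbf K))=:D_n(p_K).\tag{4}$$

**Proposition 2.** For the partition of Proposition 1, the quantity $\liminf_n-\frac1n\log D_n(p_K)$ is at least $\min\{F(R|p_K),\xi\}$ for every $p_K$. For all sufficiently small $\beta$, it is at least $G(R,\beta)-2\gamma$ on $\mathcal U_\beta$.

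Propositions 1 and 2 are proved in Section V.

*Proof of Theorem 1:* Apply the construction with $\gamma/2$ in place of $\gamma$. Part a) was shown above. Parts b) and c) follow from (4) and Proposition 2. ∎

### B. Proof of Theorem 2

Fix an $(R,p_X)$-reliable sequence and write $E=E(R|p_X)$. The assumptions give $0<E<\infty$.

**Lemma 1.** There are sets $\mathcal B^{(n)}\subseteq\mathcal D^{(n)}$ of equiprobable sequences with $|\mathcal B^{(n)}|\ge2^{nR-o(n)}$ and $p_X^n(\mathcal B^{(n)})\ge2^{-nE}$.

*Proof:* Let $P^*$ attain $E$, and put $P_s=(1-s)P^*+sp_X$ for $0<s<1$. Then $D(P_s\|p_X)\le(1-s)E$ and $H(P_s)\ge(1-s)R$. Take types tending to $P_s$ within the support of $p_X$. Their classes eventually have probability greater than both $2p_{\rm e}$ and $2\cdot2^{-nE}$. So at least half of each class lies in $\mathcal D^{(n)}$. Take this part as $\mathcal B^{(n)}$, and let $s\to0$ sufficiently slowly. ∎

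Fix a letter $a$, let $\mathbf a=(a,\dots,a)$, and put $p_z=(1-z)U+z1_a$. Then $p_z\in\mathcal U_\beta$ for $0\le z\le\beta$.

**Proposition 3.** There are $\beta_0,c_0>0$, depending only on $(q,R,\gamma)$, such that the following holds for $\beta\le\beta_0$, any sequence $M_n\ge2^{nR-o(n)}$, and all large $n$. Let $\mathcal A\subseteq\mathcal X^n$ contain $\mathbf a$, and let $\mathcal A_1,\dots,\mathcal A_{M_n}\subseteq\mathcal X^n$ be pairwise disjoint. If $j\in\{1,\dots,M_n\}$ and $z\in[0,\beta]$ are independent and uniform, then with probability at least $c_0$,
$$\Big(\sqrt{A(p_z)}-\sqrt{A_j(p_z)}\Big)^2\ge2^{-n(G(R,\beta)+6\gamma)}.\tag{5}$$

Proposition 3 is proved in Section VI.

*Proof of Theorem 2:* For $\mathbf x\in\mathcal D^{(n)}$, put
$$c(\mathbf x)=\Phi^{(n)}(\mathbf a,\mathbf x),\qquad w(\mathbf x)=\min\{p_X^n(\mathbf x),2^{-nE}\}.$$
Since $\mathcal D^{(n)}$ has probability tending to one, its typical sequences alone give
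$$w_n:=\sum_{\mathbf x\in\mathcal D^{(n)}}w(\mathbf x)\ge2^{-n[E-H(X)]^+-o(n)}.\tag{6}$$
Let $p_K=p_z$, let $p_C$ be the resulting ciphertext distribution, and set
$$\Theta(c)=\sum_{\mathbf x}p_X^n(\mathbf x)\Big(\sqrt{A_{c,\mathbf x}(p_z)}-\sqrt{p_C(c)}\Big)^2.$$
Then
$$\begin{aligned}\Delta^{(n)}_{\rm MI}&\overset{\rm(a)}\ge\sum_c\Theta(c)\overset{\rm(b)}\ge\sum_{\mathbf x\in\mathcal D^{(n)}}\Theta(c(\mathbf x))\\ &\overset{\rm(c)}\ge\sum_{\mathbf x\in\mathcal D^{(n)}}\sum_{\mathbf x'\in\mathcal B^{(n)}}\frac{w(\mathbf x)}{4|\mathcal B^{(n)}|}\Big(\sqrt{A_{c(\mathbf x),\mathbf x}(p_z)}-\sqrt{A_{c(\mathbf x),\mathbf x'}(p_z)}\Big)^2.\end{aligned}\tag{7}$$
Step (a) uses $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$. Step (b) holds because the $c(\mathbf x)$ are distinct, by Property 1. Step (c) uses $(u-v)^2\le2(u-s)^2+2(v-s)^2$, together with $w(\mathbf x)\le p_X^n(\mathbf x)$ and $w(\mathbf x)/|\mathcal B^{(n)}|\le p_X^n(\mathbf x')$.

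Draw $\mathbf x$ with probabilities $w(\mathbf x)/w_n$, and draw $\mathbf x'$ uniformly from $\mathcal B^{(n)}$. Let $\pi_n(z)$ be the probability that the square in (7) is at least the right side of (5). For each $\mathbf x$, the set $\mathcal A_{c(\mathbf x),\mathbf x}$ contains $\mathbf a$, and the sets $\mathcal A_{c(\mathbf x),\mathbf x'}$ are disjoint. By Proposition 3, $\pi_n$ has mean at least $c_0$ on $[0,\beta]$.

Since $0\le\pi_n\le1$, the reverse Fatou lemma gives a fixed $z\in[0,\beta]$ with $\limsup_n\pi_n(z)>0$. For this $z$, (6) and (7) give
$$\mathsf S(p_X,p_z)\le G(R,\beta)+[E-H(X)]^++6\gamma.$$
Replacing $\gamma$ by $\gamma/6$ proves the theorem. ∎

## V. Proofs of Propositions 1 and 2

Define
$$\omega=\min\Big\{\sqrt{\tfrac{\kappa}{(q-1)(2-\kappa)}},\ \tfrac1{q-1}\Big\},\qquad Z=1+(q-1)\omega^2,\qquad L_i=(q/Z)^n\omega^i.$$
The first entry gives the minimum exactly when $\kappa\le2/q$. We have $0<\omega<1$ and $Z-q\omega=(1-\omega)(1-(q-1)\omega)\ge0$. Substitution in the two branches of $\Gamma$ shows that
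$$2^R=(q/Z)\,\omega^\kappa.\tag{8}$$
In particular, $M/L_d\le qT\omega^{\sqrt n}$ tends to zero faster than any power of $1/n$.

### A. Proof of Proposition 1

We start with the fractional partition $A_j=\Sigma^n/M$ and round one type at a time. Each rounding error is compensated on types that have not yet been rounded.

*Order of Types:* Let $\mu_s$ be the product of the first $s$ terms of the periodic sequence $t_1,\dots,t_q,t_1,\dots$. The arithmetic–geometric mean inequality gives $\|\mu_s\|\le q^{q-s}$. The *depth* $s(\alpha)$ is the largest $s$ such that $\mu_s$ divides $t^\alpha$.

**Lemma 2.** Let $i\ge0$ and $s(\alpha)<n-i$. There is a form $g_{\alpha,i}\equiv_i t^\alpha$, all of whose monomials have depth greater than $s(\alpha)$, with the following properties.

a) $\|g_{\alpha,i}\|\le nq^qZ^{-s(\alpha)}/L_i$.

b) For each $\theta\in(0,1/2)$ there is $\eta=\eta(q,R,\theta)>0$ such that, for large $n$, $\|g_{\alpha,i}\|\le2^{-\eta n}/L_i$ whenever $i\le(1-\theta)n$ and $\max_a\alpha_a\le(1-\theta)n$.

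*Proof of part a):* Write $s=s(\alpha)$, $\mu_{s+1}=\mu_st_e$, and $t^\alpha=\mu_st^{\nu^0}$. Then $\nu^0_e=0$. For count vectors $\nu$ with $\nu_e=0$ and for $0\le v\le1$, put
$$\Pi_\nu(v)=\prod_{a\ne e}(t_a-vt_e)^{\nu_a}.$$
Integration in $v$ gives
$$t^{\nu^0}=\Pi_{\nu^0}(1)+t_e\sum_{a:\nu^0_a>0}\nu^0_a\int_0^1\Pi_{\nu^0-1_a}(v)\,dv.$$
Here $\Pi_{\nu^0}(1)\equiv_i0$, since it has $n-s>i$ factors vanishing at $(1,\dots,1)$.

Introduce the quotient seminorm $\|f\|_i=\min\{\|g\|:g\equiv_if\}$. Let $g_{\alpha,i}$ be a form of least norm among the multiples of $\mu_{s+1}$ congruent to $t^\alpha$. The identity above shows that it exists and satisfies
$$\|g_{\alpha,i}\|\le nq^{q-s-1}\max_{\nu,v}\|\Pi_\nu(v)\|_i.\tag{9}$$
Here $\nu$ ranges over the vectors $\nu^0-1_a$, whose total count is $|\nu|=n-s-1\ge i$.

Put $\sigma=q\omega/Z\le1$ and $b(w)=(\sigma+w)/(1+\sigma w)$, with $b\equiv1$ if $\sigma=1$. Then $b$ is analytic on the closed unit disc, has modulus one on the circle, and satisfies $b(-\omega)=(q-1)\omega$. For $a\ne e$, define the complex linear form
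$$\ell_a(w)=b(w)(t_a-vt_e)+(1-v)\,w\sum_{a'\ne a}t_{a'}.$$
It has three properties:

- $\|\ell_a(w)\|\le1$ for $|w|=1$.
- $\ell_a(0)=\sigma(t_a-vt_e)$.
- Its value at $t=(1,\dots,1)$ is $(1-v)(b(w)+(q-1)w)$, which vanishes at $w=-\omega$.

We claim that for every form $f$, every $\nu$ with $\nu_e=0$ and $|\nu|\ge i$, and every $\chi$ analytic on the closed disc with $\chi(0)=1$,
$$\|f\,\Pi_\nu(v)\|_i\le(Z/q)^{|\nu|}\omega^{-i}\max_{|w|=1}\Big\|\chi(w)f\prod_{a\ne e}\ell_a(w)^{\nu_a}\Big\|.\tag{10}$$
To see this, average
$$\Big(\frac{1+\omega w}{w+\omega}\Big)^{|\nu|-i}\chi(w)\,f\prod_{a\ne e}\ell_a(w)^{\nu_a}$$
over the unit circle, where the first factor has modulus one. Consider any $t$-derivative of order at most $i$ at $(1,\dots,1)$. Each of its terms retains at least $|\nu|-i$ undifferentiated factors $\ell_a$, and these cancel the pole at $-\omega$. By the mean value property, the average is therefore congruent to $\omega^{i-|\nu|}\sigma^{|\nu|}f\,\Pi_\nu(v)$. Taking real parts of the coefficients preserves the congruence and does not increase the norm. This proves (10).

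With $f=\chi=1$ we get
$$\|\Pi_\nu(v)\|_i\le(Z/q)^{|\nu|}\omega^{-i}.\tag{11}$$
For $|\nu|=n-s-1$ the right side is $(q/Z)^{s+1}/L_i$, so (9) gives part a). ∎

Part b) is proved in Appendix A. The next lemma shows that the deepest types need no rounding.

**Lemma 3.** Suppose that $M$ divides $q^{n-i}$, that $A\equiv_i\Sigma^n/M$, and that $A[\alpha]$ is an integer whenever $s(\alpha)<n-i$. Then all coefficients of $A$ are integers.

*Proof:* Write $A=f+\mu_{n-i}g$, where $f$ has integer coefficients and $g$ has degree $i$. Substitute $t_q=1$ and $t_a=1+y_a$ for $a<q$, and discard terms of degree above $i$ in $y$. Then $\Sigma^n/M=(q+\sum_ay_a)^n/M$ has integer coefficients, and hence so does $\mu_{n-i}g$. The polynomial $\mu_{n-i}$ has constant term 1, so it is invertible in the truncated ring over $\mathbb Z$. Since $g$ has degree at most $i$ in $y$, all of its coefficients are integers. Undoing the substitution proves the lemma. ∎

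*Proof of Proposition 1:* Call $\alpha$ *nearly constant* if $\max_a\alpha_a>(1-\theta)n$. Fix $0<\theta<(1-\kappa)/2$ so small that all such types have $N_\alpha\le2^{\gamma n/2}$. Take $\eta$ from Lemma 2.

We have $R<(1-\kappa)\log q$. This is clear on the second branch of $\Gamma$. On the first it follows from strict convexity and the values at $0$ and $2/q$. So we can choose $\xi>0$ with
$$\kappa+\xi\le1-\theta,\qquad R<(1-\kappa-\xi)\log q,\qquad \xi\big(2+\log\tfrac1\omega\big)\le\min\{\eta,\gamma/2\}.$$
For large $n$, $M$ then divides $q^{n-d'}$, and $M/L_{d'}\le\omega^{-\xi n}$.

A *move of order $i$* at $\alpha$ adds $x_j(t^\alpha-g_{\alpha,i})$ to each $A_j$, where $\sum_jx_j=0$. It preserves $\sum_jA_j$ and all congruences of order at most $i$. It changes $A_j[\alpha]$ by $x_j$ and otherwise affects only deeper types. Call $M|x_j|\,\|g_{\alpha,i}\|$ its *cost* to class $j$. By (1), a deeper coefficient $A_j[\alpha']$ changes by at most $TN_{\alpha'}/M$ times this cost.

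To *round* a family of coefficients with integer sum means to move each to its floor or ceiling while preserving the sum.

Start with $A_j=\Sigma^n/M$. Process the types of depth below $n-d$ in order of nondecreasing depth, as follows.

1. If $s(\alpha)<n-d'$ and $\alpha$ is not nearly constant, round all $M$ coefficients by a move of order $d'$.
2. If $s(\alpha)<n-d'$ and $\alpha$ is nearly constant, first make a move of order $d'$ that sets $A_j[\alpha]=0$ for $j>J$ and shares the removed amount equally among the classes $j\le J$. Then round these $J$ coefficients by a move of order $d$.
3. If $s(\alpha)\ge n-d'$, the forms $A_j$ with $j>J$ are already integral, by Lemma 3. Round the other $J$ coefficients by a move of order $d$.

We show by induction that every coefficient at an unprocessed type $\alpha$ lies in $[0,2N_\alpha/M]$. The costs are as follows.

- In case 1, Lemma 2 b) bounds the cost by $2^{-\eta n}\omega^{-\xi n}\le2^{-2\xi n}$.
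- In the first move of case 2, the induction hypothesis gives $|x_j|\le\max\{2N_\alpha/M,N_\alpha/J\}\le2\cdot2^{-\gamma n/2}$. By Lemma 2 a), the cost is at most $2nq^q2^{-2\xi n}$.
- Moves of order $d$ affect only $j\le J$ and cost at most $nq^qM/L_d$.

There are at most $2T$ moves. Hence, for large $n$, the accumulated change of an unprocessed coefficient is at most $2^{-\xi n}N_\alpha/M$ for $j>J$, and at most $N_\alpha/M$ for $j\le J$. This completes the induction.

Processing a type leaves its coefficients nonnegative, changes each by at most 2, and fixes them permanently. Thus (2) and (3) hold at the end. By Lemma 3, all coefficients are then nonnegative integers, and $\sum_jA_j[\alpha]=N_\alpha$. Assigning $A_j[\alpha]$ keys of type $\alpha$ to class $j$ gives the partition. ∎

### B. Proof of Proposition 2

*Arbitrary Keys:* For $1/M<x\le1$ we have $x\log(Mx)\le(x-1/M)\log(\mathrm eM)$. Hence
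$$D_n(p_K)\le\log(\mathrm eM)\sum_j|A_j(p_K)-1/M|.$$
The sum $\sum_j|A_j[\alpha]-N_\alpha/M|$ is at most $2N_\alpha$. Together with (2) and (3), this bounds it by $2\min\{N_\alpha,M\}+(2^{-\xi n}+J/M)N_\alpha$. Furthermore,
$$\min\{N_\alpha,M\}\,p_K^\alpha\le qT2^{-nF(R|p_K)},\qquad J/M\le2^{-\xi n}.$$
Summing over types proves the first assertion.

*Nearly Uniform Keys:* Put $\lambda=2\omega$ if $\kappa\le2/q$, and $\lambda=\frac{\kappa(q-2)}{(1-\kappa)(q-1)}$ otherwise. Put $\Lambda=Z+\lambda-2\omega$. In both cases, substitution gives
$$\lambda\ge2\omega,\qquad B=\log\Lambda-\kappa\log\lambda.\tag{12}$$
Let $p_K=(1-\beta)U+\beta P$, and consider the curve
$$t(\zeta)=(1-\omega\zeta)^2U+\big(\lambda\zeta+(q-2)\omega^2\zeta^2\big)P.$$
If $P=1_a$, then $qt_{a'}(\zeta)=(1-\omega\zeta)^2$ for $a'\ne a$, and
$$qt_a(\zeta)=\rho(\zeta):=(1+(q-1)\omega\zeta)^2+q(\lambda-2\omega)\zeta.$$
On the unit circle, $|1+(q-1)\omega\zeta|^2+(q-1)|1-\omega\zeta|^2=qZ$. By convexity, for every $P$,
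$$\sum_a|t_a(\zeta)|\le\Lambda\qquad(|\zeta|=1).\tag{13}$$
For every $P$ and $a$, the coefficients of $qt_a(\zeta)$ are bounded in modulus by those of $\rho$, because $q\lambda\ge4\omega$. Also $\rho(\omega)=Z^2+q\omega(\lambda-2\omega)\le Z\Lambda$. Writing $[\zeta^i]$ for coefficient extraction, we obtain
$$\big|[\zeta^i]\,t(\zeta)^\alpha\big|\le(Z\Lambda/q)^n\omega^{-i}.\tag{14}$$

Let $f_j=MA_j-\Sigma^n$. By (2) and (3), we can write $f_j=f_j'+f_j''$ with $|f_j'[\alpha]|\le N_\alpha$ and $|f_j''[\alpha]|\le2M$. Uniformly in $j$ and in $i>d$,
$$\big|[\zeta^i]f_j(t(\zeta))\big|\overset{\rm(a)}\le\Lambda^n+2MT(Z\Lambda/q)^n\omega^{-i}\overset{\rm(b)}\le2^{o(n)}\Lambda^n\omega^{\kappa n-i}.\tag{15}$$
Step (a) applies Cauchy's estimate and (13) to $f_j'$, and (14) to $f_j''$. Step (b) uses (8) and $i\ge\kappa n-\sqrt n$. Since $t(0)=U$, the coefficients vanish for $i\le d$, and also for $i\le d'$ when $j>J$.

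For small $\beta$ there is $\zeta=\beta/\lambda+O(\beta^2)\in(0,\omega/2]$, independent of $P$, such that
$$\lambda\zeta+(q-2)\omega^2\zeta^2=\beta\,\Sigma(t(\zeta)).$$
Here $\Sigma(t(\zeta))=1+(\lambda-2\omega)\zeta+(q-1)\omega^2\zeta^2\ge1$. For this $\zeta$ we have $t(\zeta)=\Sigma(t(\zeta))\,p_K$, so $|f_j(p_K)|\le|f_j(t(\zeta))|$.

We bound divergence by the chi-square distance and sum the geometric series arising from (15). This gives
$$D_n(p_K)\le\frac{\log\mathrm e}M\sum_jf_j(p_K)^2\le2^{o(n)}(\Lambda\zeta^\kappa)^{2n}\Big[2^{-n(R-\gamma)}+(\zeta/\omega)^{2\xi n}\Big].$$
The two terms come from $j\le J$ and $j>J$, respectively. The first dominates when $\beta$ is small. By (12), $\log(\Lambda\zeta^\kappa)=B+\kappa\log\beta+O(\beta)$. The exponent is therefore at least $G(R,\beta)-\gamma-O(\beta)$. ∎

## VI. Proof of Proposition 3

We first show that, for many $j$, the polynomial $A(p_z)-A_j(p_z)$ has a large coefficient of low order. The following lemma, proved in Appendix B, then shows that the other terms cannot cancel it.

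**Lemma 4.** There are $\beta_1,c_1>0$, depending only on $(q,\gamma)$, such that the following holds for $\beta\le\beta_1$ and large $n$. Let $f(z)=\sum_{i=0}^nf_iz^i$ satisfy $q^nf_i\in\mathbb Z$ and $|f_i|\le3^n$. Then
$$|f(z)|\ge2^{-\gamma n}\max_i|f_i|\beta^i$$
on a subset of $[0,\beta]$ of measure at least $c_1\beta$.

*Parameters:* In this section $d=2r+u$, where $r,u\ge0$ are integers with
$$\frac dn\to\kappa,\qquad \frac rn\to\begin{cases}\kappa/2,&\kappa\le2/q,\\ (1-\kappa)/(q-2),&\kappa>2/q.\end{cases}$$
Put $V=\binom{n-u}r(q-1)^r$. With $0^0=1$, Stirling's formula gives
$$\frac{q^{n-u}}V=2^{n\Gamma(\kappa)+o(n)},\tag{16}$$
$$\binom nuV\,\frac{r^{2r}u^u}{d^d}=2^{o(n)}\binom nd\frac{(q-1)^r}{\binom{n-d+r}r}=2^{nB+o(n)}.\tag{17}$$
Formula (16) holds with any number in $(0,1)$ in place of $\kappa$, and $\Gamma$ is strictly decreasing. By letting that number decrease to $\kappa$ sufficiently slowly, we may also require
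$$8q^{n-u}/V\le M_n.\tag{18}$$

*A Nonnegative Functional:* In a form $g$ of degree $n$, substitute
$$qt_a=(1+(q-1)y_1)(1+(q-1)y_2)+qy_3,\qquad qt_{a'}=(1-y_1)(1-y_2)\quad(a'\ne a).$$
Let $\mathcal L(g)$ be the coefficient of $y_1^ry_2^ry_3^u$. If $\alpha_a<u$, then $\mathcal L(t^\alpha)=0$. Otherwise,
$$\mathcal L(t^\alpha)=q^{u-n}\binom{\alpha_a}u\Big([y^r]\,(1+(q-1)y)^{\alpha_a-u}(1-y)^{n-\alpha_a}\Big)^2\ge0.$$
Under the substitution, $\Sigma=1+(q-1)y_1y_2+y_3$. Thus
$$\mathcal L(\Sigma^n)=\binom nuV,\qquad\mathcal L(t_a^n)=\frac V{q^{n-u}}\,\mathcal L(\Sigma^n).\tag{19}$$

Put $Y=t_a-t_{a'}=y_1+y_2+(q-2)y_1y_2+y_3$. The substituted vector is $t=\Sigma\cdot p_{Y/\Sigma}$. So if $g(p_z)=\sum_if_iz^i$, then
$$g(t)=\sum_if_iY^i\Sigma^{n-i}.$$
Each $Y^i\Sigma^{n-i}$ has nonnegative coefficients and no terms of degree below $i$. Evaluate it at $y_1=y_2=\beta r/d$ and $y_3=\beta u/d$, where $Y\le\beta(1+q\beta)$ and $\Sigma\le1+q\beta$. This bounds the coefficient that defines $\mathcal L$, and yields
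$$|\mathcal L(g)|\le(1+q\beta)^n\,\frac{d^d}{\beta^dr^{2r}u^u}\sum_{i\le d}|f_i|\beta^i.\tag{20}$$

*Proof of Proposition 3:* Take $\beta_0\le\beta_1$ with $\log(1+q\beta_0)<\gamma$ and $\beta_0^\kappa2^B\le1$. The sets $\mathcal A_j$ are disjoint, and $\mathcal L$ is nonnegative on monomials. By Markov's inequality, at least half of the indices $j$ satisfy both
$$\mathcal L(A_j)\le4\mathcal L(\Sigma^n)/M_n,\qquad A_j(U)\le4/M_n.\tag{21}$$
Fix such a $j$. Since $\mathbf a\in\mathcal A$, we have $\mathcal L(A)\ge\mathcal L(t_a^n)$. Hence (18), (19) and (21) give $\mathcal L(A-A_j)\ge\frac12\mathcal L(t_a^n)$.

Let $f(z)=A(p_z)-A_j(p_z)=\sum_if_iz^i$. By (16), (17), (19) and (20),
$$\max_i|f_i|\beta^i\ge(1+q\beta)^{-n}\beta^{\kappa n}2^{n(B-R)-o(n)}.$$
The entries of $qp_z$ are $1-z$ and $1+(q-1)z$, so $q^nf_i\in\mathbb Z$. For $|z|=1$ we have $|f(z)|\le(|1-z|+|z|)^n\le3^n$, so $|f_i|\le3^n$. By Lemma 4, on a fraction at least $c_1$ of $[0,\beta]$,
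$$|f(z)|\ge\epsilon_1:=\beta^{\kappa n}2^{n(B-R-2\gamma)}.$$
By (21), $A_j(p_z)\le(1+q\beta)^nA_j(U)\le\epsilon_2:=2^{-n(R-\gamma)}$. Since $\epsilon_1\le\epsilon_2$, for these $z$ we have
$$\Big(\sqrt{A(p_z)}-\sqrt{A_j(p_z)}\Big)^2\ge\big(\sqrt{\epsilon_1+\epsilon_2}-\sqrt{\epsilon_2}\big)^2\ge\frac{\epsilon_1^2}{9\epsilon_2}=\frac19\,2^{-n(G(R,\beta)+5\gamma)}.$$
This proves (5) with $c_0=c_1/2$. ∎

## VII. Conclusions

For deterministic source encryption with a memoryless key of unknown small bias, we determined the optimal secrecy exponent up to $o(1)$ as the bias vanishes. The result holds for each source with $H(X)<R$ and $E(R|p_X)\le H(X)$. For guarantees that are uniform in the source, it holds at every rate in $(0,\log q)$. Affine key encoders fall short already in the leading term. The constant term for an individual source with $E(R|p_X)>H(X)$, and the exact exponent at a fixed bias, remain open.

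## Appendix

### A. Proof of Lemma 2 b)

We keep the notation of part a). If $s\ge\theta n/(2q)$, part a) suffices because $Z>1$. So suppose $s<\theta n/(2q)$.

The two largest entries of $\alpha$, at letters $a$ and $a'$, are both at least $\theta n/q$. Hence, for large $n$, every $\nu$ in (9) satisfies
$$\nu_a,\nu_{a'}\ge\frac{\theta n}{3q},\qquad|\nu|-i\ge\frac{\theta n}2.\tag{22}$$
In particular $a,a'\ne e$. It suffices to improve (11) by an exponentially small factor, uniformly in $v$.

*Case of $v$ near 1:* Expand $\Pi_\nu(v)$ using $t_k-vt_e=v(t_k-t_e)+(1-v)t_k$ for each letter $k\ne e$. Terms with more than $i$ factors of the first kind are congruent to zero. Therefore
$$\|\Pi_\nu(v)\|_i\le2^n(1-v)^{\theta n/2}.$$
There is $v_0=v_0(q,\theta)<1$ such that this is at most $(2q)^{-n}$ for $v\ge v_0$. The right side of (11) is at least $q^{-n}$, so we gain a factor $2^{-n}$.

*Case of $v\le v_0$:* Put
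$$f=(t_a-vt_e)(t_{a'}-vt_e),\qquad\chi(w)=\frac{b(w)^2-w^2}{\sigma^2},$$
so that $\chi(0)=1$. Consider the compact set given by $|w|=1$, $0\le v\le v_0$ and $\sum_k|t_k|\le1$. We claim that on this set $|\ell_a\ell_{a'}|<1$ wherever $\chi f\ne0$. Suppose instead that $\chi f\ne0$ and $|\ell_a|=|\ell_{a'}|=1$.

- If $v>0$, every coefficient of $\ell_a$ other than that of $t_a$ has modulus below one. For the coefficient of $t_e$, this uses $b(w)\ne-w$. Hence $|t_a|=1$, and likewise $|t_{a'}|=1$, which is impossible.
- If $v=0$, then $t_at_{a'}\ne0$. Equality in the two triangle inequalities makes both $b(w)t_a/(wt_{a'})$ and $wt_a/(b(w)t_{a'})$ positive. Hence $b(w)^2=w^2$, which contradicts $\chi\ne0$.

Thus $|\chi f|\,|\ell_a\ell_{a'}|^m$ decreases pointwise to zero as $m\to\infty$. By Dini's theorem, it is at most $1/(2q^2)$ on the whole set for some $m=m(q,R,\theta)$.

Let $l=\lfloor\theta n/(3q(m+1))\rfloor$. Apply (10) with $f^l$, $\chi^l$ and $\nu-l(1_a+1_{a'})$. By (22), this count vector has total at least $i$, and its entries at $a$ and $a'$ are at least $lm$. We obtain
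$$\|\Pi_\nu(v)\|_i\le(Z/q)^{|\nu|-2l}\omega^{-i}(2q^2)^{-l}\le2^{-l}(Z/q)^{|\nu|}\omega^{-i}.$$
Since $l$ grows linearly in $n$, this is the required gain. ∎

### B. Proof of Lemma 4

Choose $\theta\in(0,1)$ with $(1-\theta)(\theta/17)^{2\theta}>2^{-\gamma}$. Then choose $\beta_1\le1/2$ with $3q\beta_1^\theta<2^{-\gamma}$.

Assume $f\ne0$. Let $W=\max_i|f_i|\beta^i$, let $j$ be the least index with $f_j\ne0$, and let $l=\lfloor\theta n\rfloor$. Integrality gives $W\ge q^{-n}\beta^j$, so
$$\sum_{i>j+l}|f_i|\beta^i\le2\cdot3^n\beta^{j+\theta n}\le2(3q\beta^\theta)^nW.\tag{23}$$
For large $n$, therefore, $W$ is the modulus of a coefficient of
$$g(w)=\sum_{i=0}^lf_{j+i}\beta^{j+i}w^i=c\prod_k(w-w_k),$$
which has at most $l$ roots. Thus $W\le|c|\prod_k(1+|w_k|)$.

On $I=[1-\theta,1]$, the function $\ln\frac{1+|w_k|}{|w-w_k|}$ is nonnegative. If $|w_k|\ge2$, it is at most $\ln3$. Otherwise its mean over $I$ is at most $\ln3+\ln(2\mathrm e/\theta)$. In both cases the mean is at most $\ln(17/\theta)$. Summing over $k$ and applying Markov's inequality, we get $|g(w)|\ge(\theta/17)^{2l}W$ on at least half of $I$. For these $w$ and large $n$, (23) gives
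$$|f(\beta w)|\ge\big[(1-\theta)^n(\theta/17)^{2\theta n}-2(3q\beta^\theta)^n\big]W\ge2^{-\gamma n}W.$$
The lemma follows with $c_1=\theta/2$. ∎

### C. Proof of Theorem 4

We use the following bound: $q$-ary codes of length $n$ with at least $2^{nR-o(n)}$ words have minimum distance at most $(\kappa_{\rm aff}+o(1))n$. For $\kappa\le2/q$ this is the asymptotic Elias bound. For $\kappa>2/q$ it is the hybrid Elias–Plotkin bound [10, Theorem 2], solved for the distance.

Take $\mathcal B^{(n)}$ from Lemma 1. Let $\mathcal V\subseteq\mathcal X^m$ be spanned by the differences $\phi^{(n)}(\mathbf x)-\phi^{(n)}(\mathbf x')$ with $\mathbf x,\mathbf x'\in\mathcal B^{(n)}$. By Property 1, $|\mathcal V|\ge|\mathcal B^{(n)}|$. Let $\mathcal V'$ be a linear complement of $\mathcal V^\perp$, so that $|\mathcal V'|=|\mathcal V|$.

On $\mathcal V'$, the map $\mathbf y\mapsto\mathsf A\mathbf y^{\mathsf T}$ either has a nonzero kernel or has as its image a linear code with $|\mathcal V|$ words. In both cases, there is a nonzero $\mathbf y\in\mathcal V'$ whose image has Hamming weight $l\le(\kappa_{\rm aff}+o(1))n$.

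Since $\mathbf y\notin\mathcal V^\perp$, there are $\mathbf x,\mathbf x'\in\mathcal B^{(n)}$ and an additive character $\chi$ of $\mathcal X$ with
$$\chi(\phi^{(n)}(\mathbf x)\mathbf y^{\mathsf T})\ne\chi(\phi^{(n)}(\mathbf x')\mathbf y^{\mathsf T}).$$
These values are $q$th roots of unity, so they differ by at least $4/q$. Take $p_K=(1-\beta)U+\beta1_0$, where $0$ is the zero of the field. Then
$$\mathbf E\big[\chi(C^{(n)}\mathbf y^{\mathsf T})\mid\mathbf X=\mathbf x\big]=\beta^l\,\chi\big((\phi^{(n)}(\mathbf x)+\mathbf b)\mathbf y^{\mathsf T}\big),$$
and similarly for $\mathbf x'$. So one of the two conditional ciphertext distributions is at $\ell_1$ distance at least $2\beta^l/q$ from $p_C$. Both messages have probability at least $2^{-nE(R|p_X)}q^{-n}$. Pinsker's inequality now gives
$$\Delta^{(n)}_{\rm MI}\ge2q^{-2}\beta^{2l}\,2^{-nE(R|p_X)}q^{-n},$$
which proves the theorem. ∎
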